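\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\begin{document}

\title{On a Direct Proof of Concentration for\\ Vector-Valued Lipschitz Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Katselis, Xie, Beck and Srikant showed that a transportation cost inequality
implies two deviation bounds for vector-valued Lipschitz functions. We obtain
both, with their constants, by computing one relative entropy and completing a
square. The proof needs no covering argument, no moment-generating function
estimate and no appeal to the theorem of Bobkov and G\"otze.
\end{abstract}

\section{Introduction}

An estimator of a $k$-dimensional parameter is a function $f(X)\in\mathbb{R}^k$
of a sample $X\sim\nu$, and a confidence region built from it requires a tail
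bound for $\|f(X)-E_\nu[f]\|_2$. For dependent samples, such as the path of a
Markov chain, what is known about $\nu$ often takes the form of a transportation
cost inequality. One would then like to get from that inequality to the tail
bound as directly as possible.

For real-valued $f$ there are two classical ways to do so. \citet{m86,m96}
applies the inequality to $\nu$ conditioned on an event, and reads the
probability of the event off the relative entropy. \citet{bg99} use duality to
turn the inequality into a bound on moment-generating functions. Results for
vectors are usually deduced from such scalar results by combining many
directions. The directions may be taken from a net, averaged against a Gaussian
measure \citep{lo07,hkz12}, averaged over the sphere \citep{lpc25}, or handled by
a variational principle \citep{z24}. Up to an unspecified universal constant, one
may also compare with a Gaussian vector in the convex order; see \citet{st26} and
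the references there. \citet{kxbs21} prove two explicit bounds. Both rest on the
theorem of Bobkov and G\"otze, followed in one case by a net and in the other by
Gaussian averaging.

In this note we prove their theorem without passing through any scalar
concentration result. We condition on the tail event, as Marton does, but also
insert a Gaussian weight with a movable center. The hypothesis bounds the mass of
each weighted piece of the event, and integrating over the center adds the pieces
up. The inequality that results is known, and the integration over the center is
a form of the Gaussian averaging of \citet{hkz12}. Our contribution is the
shorter derivation, which is compared with the earlier ones in
Section~\ref{sec:proof}. Section~\ref{sec:example} returns to the Markov chain
example of \citet{kxbs21}.

\section{Preliminaries and Main Result}

Let $(\mathbb{X},d)$ be a Polish space. For Borel probability measures $\mu,\nu$
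on $\mathbb{X}$, write
\[
W_1(\mu,\nu)=\inf_{\tilde X\sim\mu,\,X\sim\nu}E[d(\tilde X,X)],
\qquad
D(\mu\|\nu)=E_\mu\left[\log\frac{d\mu}{d\nu}\right],
\]
where the infimum runs over couplings and $D(\mu\|\nu)=\infty$ unless
$\mu\ll\nu$. We abbreviate the Euclidean norm to $\|\cdot\|$, and call
$f:\mathbb{X}\to\mathbb{R}^k$ $L$-Lipschitz if
$\|f(x)-f(\tilde x)\|\le L\,d(x,\tilde x)$ for all $x,\tilde x$. This covers maps
into any subset $\mathbb{Y}\subseteq\mathbb{R}^k$. The constants $\sigma$ and $L$
below are positive; the degenerate cases follow by letting them decrease to zero.

\begin{theorem}[\citealp{kxbs21}, Theorem 1]\label{thm:main}
Let $X\sim\nu$, where
\begin{equation}\label{eq:T1}
W_1(\mu,\nu)\le\sqrt{2\sigma^2D(\mu\|\nu)}\qquad\text{for all }\mu .
\end{equation}
Let $f:\mathbb{X}\to\mathbb{R}^k$ be $L$-Lipschitz and $\nu$-integrable. Then,
for all $\epsilon>0$ and $\eta\in(0,1]$,
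\begin{equation}\label{eq:main}
P(\|f(X)-E_\nu[f]\|\ge\epsilon)\le
\min\left\{\left(1+\frac2\eta\right)^{k}
e^{-\frac{\epsilon^2(1-\eta)^2}{2\sigma^2L^2}},\;
2^{\frac k2}e^{-\frac{\epsilon^2}{4\sigma^2L^2}}\right\}.
\end{equation}
\end{theorem}

The version for $\ell_p$-norms needs no further argument. If $\tau_p>0$ satisfies
$\|f-E_\nu[f]\|_p\le\tau_p\|f-E_\nu[f]\|$ on $\mathbb{X}$, then an
$\ell_p$-deviation of at least $\epsilon$ forces a Euclidean deviation of at
least $\epsilon/\tau_p$.

\section{Proof of Theorem \ref{thm:main} and Additional Results}\label{sec:proof}

\noindent\textbf{Proof of both bounds in (\ref{eq:main})}: Put
\[
g=\frac{f-E_\nu[f]}{\sqrt2\,\sigma L},\qquad
t=\frac{\epsilon}{\sqrt2\,\sigma L},\qquad
A=\{\|g\|\ge t\}.
\]
We must bound $\nu(A)$, which we may assume positive. Fix $a\in[0,1)$. For
$h\in\mathbb{R}^k$, define a probability measure $\mu$ by
\[
d\mu=\frac{1}{Z(h)}\,\mathbf{1}_A\,e^{-\|h-ag\|^2}\,d\nu,
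\qquad Z(h)=\int_A e^{-\|h-ag\|^2}\,d\nu .
\]
Its density is bounded, so $D(\mu\|\nu)$ and $m=E_\mu[g]$ are finite. Every
coupling of $\tilde X\sim\mu$ and $X\sim\nu$ satisfies
$\|m\|=\|E[g(\tilde X)-g(X)]\|\le E[d(\tilde X,X)]/(\sqrt2\,\sigma)$, so
(\ref{eq:T1}) gives $\|m\|^2\le D(\mu\|\nu)$. By the definition of $D$, and since
$\|g\|\ge t$ on $A$,
\begin{align}
-\log Z(h)&=D(\mu\|\nu)+E_\mu\left[\|h-ag\|^2\right]\nonumber\\
&\ge\|m\|^2+\|h\|^2-2a\langle h,m\rangle+a^2t^2\nonumber\\
&=\|m-ah\|^2+(1-a^2)\|h\|^2+a^2t^2.\label{eq:square}
\end{align}
Hence $Z(h)\le e^{-(1-a^2)\|h\|^2}e^{-a^2t^2}$. Integrate this over
$h\in\mathbb{R}^k$, using $\int e^{-c\|h-y\|^2}dh=(\pi/c)^{k/2}$ on both sides.
By Tonelli's theorem the left side becomes $\pi^{k/2}\nu(A)$, and so
\begin{equation}\label{eq:family}
\nu(A)\le(1-a^2)^{-\frac k2}\,e^{-\frac{a^2\epsilon^2}{2\sigma^2L^2}}.
\end{equation}
The choice $a^2=1/2$ is the second bound in (\ref{eq:main}). The choice
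$a=1-\eta$ gives the first, because then $1-a^2\ge\eta$ and
$\eta^{-1/2}\le1+2/\eta$. \hfill$\square$

\medskip
\noindent\textbf{Comparison with earlier proofs}. For sub-Gaussian vectors,
(\ref{eq:family}) is implicit in \citet{hkz12} and is equation (22) of
\citet{lpc25}. The latter authors derive it from estimates for Bessel functions
and point out that it improves on the bound from a net. It also occurs as an
intermediate step in \citet{kxbs21}, where only $a^2=1/2$ is used. The fact that
the net can be discarded is therefore not new.

The shortest proof of Theorem~\ref{thm:main} that we can assemble from the
literature discards the net, starts from the same coupling estimate as ours, and
continues as follows.
\begin{enumerate}
\item The Gibbs variational principle converts that estimate into
$E_\nu[e^{2\langle h,g\rangle}]\le e^{\|h\|^2}$. This is the theorem of Bobkov
and G\"otze. As $g$ may be unbounded, it involves a truncation or some other
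proof of exponential integrability.
\item The function $e^{a^2\|g\|^2}$ is written as a Gaussian average of
exponentials of linear forms, as in \citet{hkz12} and in the method of mixtures
\citep{dkl04}.
\item The moment-generating function of the chi-squared law then bounds
$E_\nu[e^{a^2\|g\|^2}]$.
\item Markov's inequality yields (\ref{eq:family}).
\end{enumerate}
Our measure $\mu$ combines Marton's conditioning with the exponential tilt behind
step 1 and the Gaussian kernel behind step 2, and combining them removes the
intermediate results. The weight is at most one, so there is nothing to truncate.
The relative entropy is computed from its definition, so no duality theorem is
needed. The event $A$ is built into $\mu$, so no exponential moment has to be
bounded and then converted into a probability. What remains is
(\ref{eq:square}), Tonelli's theorem and the Gaussian integral.

Another short argument applies scalar concentration to the norm itself and bounds
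its mean by $\sigma L\sqrt k$. This gives $e^{-(s-\sqrt k)^2/2}$ for
$s=\epsilon/(\sigma L)\ge\sqrt k$, the same estimate as in
\citet[Theorem 3]{lpc25}. It does not imply Theorem~\ref{thm:main}: at
$s=2\sqrt k$ it equals $e^{-k/2}$, whereas (\ref{eq:main}) asserts the bound
$(\sqrt2/e)^k<e^{-0.65k}$.

\medskip
The scalar $a$ in the proof can be replaced by a matrix. This recovers, directly
from (\ref{eq:T1}), the determinant bound underlying the centered case of the
inequality of \citet{hkz12} for quadratic forms.

\begin{prop}\label{prop:matrix}
Under the assumptions of Theorem~\ref{thm:main}, every $k\times k$ matrix $B$ of
operator norm less than one satisfies, for all $\epsilon>0$,
\[
P\bigl(\|B(f(X)-E_\nu[f])\|\ge\epsilon\bigr)\le
\det(I-BB^{\top})^{-\frac12}\,e^{-\frac{\epsilon^2}{2\sigma^2L^2}}.
\]
\end{prop}

To see this, keep $g$ and $t$, take $A=\{\|Bg\|\ge t\}$, and use the weight
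$e^{-\|h-Bg\|^2}$. Then (\ref{eq:square}) becomes
\[
-\log Z(h)\ge\|m-B^{\top}h\|^2+\langle h,(I-BB^{\top})h\rangle+t^2 .
\]
Dropping the first term and integrating over $h$ gives
$\pi^{k/2}\nu(A)\le\pi^{k/2}\det(I-BB^{\top})^{-1/2}e^{-t^2}$, as claimed.

\section{Example}\label{sec:example}

We apply (\ref{eq:family}) to the estimation problem considered by
\citet{kxbs21}. Let $X_0,\dots,X_{n-1}$ be an ergodic Markov chain on
$\{1,\dots,K\}$ with stationary law $\pi$, and write $P_\varrho$ for the law of
the path when $X_0\sim\varrho$. Suppose that the Dobrushin coefficient $r$, the
largest total variation distance between two rows of the transition matrix, is
less than one. The estimator is $\hat\pi=\frac1n\sum_{j=0}^{n-1}e_{X_j}$, where
$e_1,\dots,e_K$ are the coordinate vectors. The hypothesis (\ref{eq:T1}) is
supplied by the following result.

\begin{theorem}[\citealp{m96}]\label{thm:marton}
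Equip $\{1,\dots,K\}^n$ with the Hamming metric
$d(x,\tilde x)=\sum_j\mathbf{1}\{x_j\ne\tilde x_j\}$. For every $\varrho$, the
measure $\nu=P_\varrho$ satisfies (\ref{eq:T1}) with $\sigma^2=n/(4(1-r)^2)$.
\end{theorem}

The map $\hat\pi$ is $(\sqrt2/n)$-Lipschitz and has mean $\pi$ under $P_\pi$, so
(\ref{eq:family}) applies with $2\sigma^2L^2=1/(n(1-r)^2)$. We pass to a general
initial law as in \citet{p15}. Since $dP_\varrho/dP_\pi=\varrho(X_0)/\pi(X_0)$,
the Cauchy--Schwarz inequality gives $P_\varrho(F)\le\chi\sqrt{P_\pi(F)}$ for
every event $F$, where $\chi^2=\sum_i\varrho(i)^2/\pi(i)$. Thus, for
$a\in(0,1)$,
\[
P_\varrho(\|\hat\pi-\pi\|_p\ge\epsilon)\le
\chi\,(1-a^2)^{-\frac K4}\,
e^{-\frac{na^2\epsilon^2(1-r)^2}{2\tau_p^2}},
\]
and this is at most $\delta\in(0,1)$ as soon as
\begin{equation}\label{eq:sample}
n\ge\frac{2\tau_p^2}{a^2\epsilon^2(1-r)^2}
\left[\frac K4\log\frac1{1-a^2}+\log\frac\chi\delta\right].
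\end{equation}

\noindent\textbf{Sample Complexity Comparison}. For $a=1-\eta$, the sample size
that \citet{kxbs21} derive from their first bound is (\ref{eq:sample}) with
$\frac K2\log(1+2/\eta)$ as the first term in the bracket. At $\eta=1/2$ that
term is about $0.80K$, against about $0.07K$ in (\ref{eq:sample}). The gain is in
the constant only, and the order in $K$ is the same.

\begin{thebibliography}{11}

\bibitem[Bobkov and G\"otze(1999)]{bg99}
S.~G. Bobkov and F.~G\"otze.
\newblock Exponential integrability and transportation cost related to
logarithmic Sobolev inequalities.
\newblock \emph{Journal of Functional Analysis}, 163(1):1--28, 1999.

\bibitem[de~la Pe\~na et~al.(2004)]{dkl04}
V.~H. de~la Pe\~na, M.~J. Klass, and T.~L. Lai.
\newblock Self-normalized processes: exponential inequalities, moment bounds and
iterated logarithm laws.
\newblock \emph{The Annals of Probability}, 32(3):1902--1933, 2004.

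\bibitem[Hsu et~al.(2012)]{hkz12}
D.~Hsu, S.~M. Kakade, and T.~Zhang.
\newblock A tail inequality for quadratic forms of subgaussian random vectors.
\newblock \emph{Electronic Communications in Probability}, 17(52):1--6, 2012.

\bibitem[Katselis et~al.(2021)]{kxbs21}
D.~Katselis, X.~Xie, C.~L. Beck, and R.~Srikant.
\newblock On concentration inequalities for vector-valued Lipschitz functions.
\newblock arXiv:2103.00651, 2021.

\bibitem[Ledoux and Oleszkiewicz(2007)]{lo07}
M.~Ledoux and K.~Oleszkiewicz.
\newblock On measure concentration of vector-valued maps.
\newblock \emph{Bulletin of the Polish Academy of Sciences, Mathematics},
55(3):261--278, 2007.

\bibitem[Liu et~al.(2025)]{lpc25}
Z.~Liu, S.~Power, and Y.~Chen.
\newblock A new proof of sub-Gaussian norm concentration inequality.
\newblock arXiv:2503.14347, 2025.

\bibitem[Marton(1986)]{m86}
K.~Marton.
\newblock A simple proof of the blowing-up lemma.
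\newblock \emph{IEEE Transactions on Information Theory}, 32(3):445--446, 1986.

\bibitem[Marton(1996)]{m96}
K.~Marton.
\newblock Bounding $\bar d$-distance by informational divergence: a method to
prove measure concentration.
\newblock \emph{The Annals of Probability}, 24(2):857--866, 1996.

\bibitem[Paulin(2015)]{p15}
D.~Paulin.
\newblock Concentration inequalities for Markov chains by Marton couplings and
spectral methods.
\newblock \emph{Electronic Journal of Probability}, 20(79):1--32, 2015.

\bibitem[Song and Talagrand(2026)]{st26}
A.~Song and M.~Talagrand.
\newblock A very short proof of the subgaussian convex-order comparison theorem.
\newblock arXiv:2610.07876, 2026.

\bibitem[Zhivotovskiy(2024)]{z24}
N.~Zhivotovskiy.
\newblock Dimension-free bounds for sums of independent matrices and simple
tensors via the variational principle.
\newblock \emph{Electronic Journal of Probability}, 29:1--28, 2024.

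\end{thebibliography}

\end{document}
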